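# Negative Illusory Correlation as the Outcome of Submodular Waiting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

When people return more often to the alternatives they like, their beliefs about independent attributes can become correlated. Denrell and Le Mens (2008) gave a sufficient condition for a negative long-run correlation between two attributes and left the case of more attributes open. This paper gives a necessary and sufficient condition for any number of attributes and for finite horizons. We assume that beliefs start out independent and unbiased, that they are weighted averages in which no past observation gains weight, and that they are compared across alternatives among which older ones are no more frequent than newer ones. Pairwise covariances are then nonpositive for all distributions, weights and horizons if and only if the expected wait until the next sample is a submodular function of the beliefs. The restriction on ages cannot be dropped. With a constant learning rate and at least three attributes, the same condition characterizes the sampling rules that guarantee nonpositive long-run covariances, provided that a very poor attribute acts as a veto.

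**Keywords:** Learning; Sampling; Illusory Correlation; Submodularity; Negative Dependence.

## Introduction

Psychologists have traced illusory correlation to prior expectations (Chapman & Chapman, 1967), to the salience of rare events (Hamilton & Gifford, 1976) and to the loss of information from skewed samples (Fiedler, 1991). Denrell and Le Mens (2008, 2011) proposed a different source. If beliefs about several attributes jointly decide whether an alternative is tried again, then each belief affects how soon errors in the others are corrected.

Their formal results, which build on Denrell and Le Mens (2007), concern the limit of infinitely many periods. Let $Q$ be the probability of sampling, as a function of current beliefs. If the cross derivatives of $\ln Q$ are negative, any number of beliefs end up positively correlated. If there are two attributes and the cross derivative is positive, the two beliefs end up negatively correlated. The 2008 paper examines finite horizons by simulation, and it closes by observing that no simple condition for negative correlation seems to be available beyond two attributes. (We compare our results with that paper, as we have not had access to the full text of the 2011 article.) The obstacle is familiar in probability: negative dependence of this type can be lost when a variable is integrated out (Karlin & Rinott, 1980; Pemantle, 2000). Later work has established finite-sample results on the bias of a single estimate (Nie, Tian, Taylor & Zou, 2018; Shin, Ramdas & Rinaldo, 2019; Denrell, 2024), but these do not give the sign of the covariance between two estimates.

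Imagine that you discover one restaurant every week and form impressions of its food, its service and its comfort. The restaurants are in fact alike, and your experiences of the three attributes are independent. Your chance of going back to a restaurant is set by the worst of your three impressions. We show that, across the restaurants you know, no two impressions will be positively correlated, however many weeks have passed and however the experiences are distributed.

What matters in this example is the expected wait until your next visit, $1/Q$. A poor impression of the service adds less to the wait when you already think little of the food. In other words, $1/Q$ is submodular.

Our main result, Proposition 1, says that this property is exactly what is needed to rule out positive covariances at all finite horizons. It covers any number of attributes and a wide class of averaging rules. It requires unbiased, independent initial beliefs, and a population in which older alternatives are no more frequent than newer ones. We then show that where the cross derivative of $1/Q$ is positive, ordinary sample averages can produce a positive correlation, and we show that the assumption on ages is needed. The last section returns to the long run with three or more attributes. There we obtain necessary and sufficient conditions for rules with a veto and for a class of additive rules.

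## Model

An alternative has $N\ge 2$ attributes. Attribute $i$ takes values in a nondegenerate interval $I_i$, and we write $D=I_1\times\dots\times I_N$. The model has four parts.

1. The successive observations of attribute $i$, denoted $x_{i,1},x_{i,2},\dots$, have a common distribution $f_i$ with mean $\mu_i$. The initial belief $x_{i,0}\in I_i$ also has mean $\mu_i$. It may, for instance, be a first observation. All the variables $x_{i,k}$ are independent and have finite variance.

2. After $n$ samples, the vector of beliefs is $z_n=(z_{1,n},\dots,z_{N,n})$, where
$$z_{i,n}=\sum_{k=0}^n\omega_{i,n,k}\,x_{i,k}.$$
The weights are deterministic, nonnegative and sum to one. No past observation gains weight: $\omega_{i,n+1,k}\le\omega_{i,n,k}$ for $k\le n$. Examples are the sample average, a moving window, and the rule $z_{i,n+1}=(1-b)z_{i,n}+bx_{i,n+1}$ with constant learning rate $b$ used by Denrell and Le Mens.

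3. In each period, a decision maker with beliefs $z$ samples all the attributes with probability $Q(z)$ and otherwise keeps her beliefs. The function $Q:D\to(0,1]$ is continuous and nondecreasing in each argument. We call $W=1/Q$ the *expected wait*.

4. The alternative has been available for $A$ periods. Its *age* $A$ is independent of the learning process and takes values in $\{1,\dots,T\}$ for some horizon $T$. We write $\pi_t=P(A=t)$ and call the ages *declining* if $\pi_1\ge\pi_2\ge\cdots$.

If one new alternative arrives in each period, the age of a randomly chosen alternative is uniform on $\{1,\dots,T\}$, and hence declining. Ages remain declining if alternatives also disappear after identically distributed lifetimes that are unrelated to beliefs.

Let $M$ be the number of samples taken during the $A$ periods. The final beliefs are $\hat X_i=z_{i,M}$, and $\beta_i=\mu_i-E\hat X_i$ is the amount by which attribute $i$ is underestimated on average. We say that $Q$ is *negative at all horizons* if $\operatorname{Cov}(\hat X_i,\hat X_j)\le0$ for all $i\ne j$, all distributions and weights allowed in parts 1 and 2, and all declining ages.

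## The Moments of Beliefs

The stationary density says nothing about a finite horizon, so we work with two exact identities instead. Following a standard device in the study of bandits (see Shin et al., 2019), we draw the whole table $(x_{i,k})$ in advance, with one row for each attribute.

Given the table, the waits $\tau_0,\tau_1,\dots$ for successive samples are independent geometric variables on $\{1,2,\dots\}$ with means $W(z_0),W(z_1),\dots$. Put $C_n=\tau_0+\dots+\tau_n$ and $H(t)=P(A\ge t)$. Since $M>n$ exactly when $C_n\le A$,
$$G_n:=P(M>n\mid\text{table})=E[H(C_n)\mid\text{table}]=\Phi_n\big(W(z_0),\dots,W(z_n)\big).\tag{1}$$
Here $\Phi_n(w_0,\dots,w_n)$ is the expectation of $H$ at a sum of independent geometric variables with means $w_0,\dots,w_n$. Note that $G_n$ depends only on columns $0,\dots,n$ of the table.

Fix two attributes $i\ne j$ and set
$$X_n=z_{i,n}-\mu_i,\qquad X_n'=\sum_{k=0}^n\omega_{i,n+1,k}(x_{i,k}-\mu_i).$$
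Define $Y_n$ and $Y_n'$ in the same way for attribute $j$. Given columns $0,\dots,n$, the conditional mean of $X_{n+1}$ is $X_n'$ and that of $X_{n+1}Y_{n+1}$ is $X_n'Y_n'$.

Now write $X_M=X_0+\sum_{n<T}(X_{n+1}-X_n)\mathbf 1\{M>n\}$, and expand $X_MY_M$ likewise. Because $EX_0=E[X_0Y_0]=0$, taking expectations gives
$$\beta_i=\sum_{n=0}^{T-1}E\big[(X_n-X_n')\,G_n\big]\tag{2}$$
and
$$\operatorname{Cov}(\hat X_i,\hat X_j)+\beta_i\beta_j=E[X_MY_M]=-\sum_{n=0}^{T-1}E\big[(X_nY_n-X_n'Y_n')\,G_n\big].\tag{3}$$
These identities hold whether or not the ages are declining.

## When Are Beliefs Negatively Correlated After Finitely Many Periods?

We begin with the general characterization. We then examine what happens when its hypotheses fail, and apply it to conjunctive evaluations.

### An Exact Condition for Negative Illusory Correlation

Consider two coordinates $i\ne j$, values $u<u'$ in $I_i$ and $v<v'$ in $I_j$, and fixed values of the other coordinates. For a function $V$ on $D$, write $V_{00},V_{10},V_{01},V_{11}$ for its values at $(u,v),(u',v),(u,v'),(u',v')$. The function is *submodular* if
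$$V_{00}+V_{11}\le V_{10}+V_{01}$$
on every such rectangle. For a twice continuously differentiable function, this means $\partial_i\partial_jV\le0$ for all $i\ne j$.

**Proposition 1** *For every $N\ge2$, the following are equivalent.*

*i) The expected wait $W=1/Q$ is submodular.*

*ii) For all distributions and weights allowed in the model, all declining ages and all $i\neq j$,*
$$\operatorname{Cov}(\hat X_i,\hat X_j)\le-\beta_i\beta_j\le0.\tag{4}$$

*iii) $Q$ is negative at all horizons.*

*Moreover, $\beta_i>0$ if $Q$ is strictly increasing in its $i$th argument, $x_{i,0}$ is not constant and $\omega_{i,1,0}<1$. When i) holds and both $i$ and $j$ meet these requirements, the correlation is strictly negative.*

**Proof.** By the assumption on the weights, each of $X_n$, $X_n'$ and $X_n-X_n'$ is a nondecreasing function of row $i$ with mean zero. The same is true of $Y_n$, $Y_n'$ and $Y_n-Y_n'$ for row $j$. By Claim 4 in the Appendix, $G_n$ is nondecreasing in every entry of the table. Harris's inequality (Claim 1) shows that every term of (2) is nonnegative, so $\beta_i\ge0$.

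The first term of (2) is $(1-\omega_{i,1,0})E[X_0G_0]$, where $G_0=\sum_t\pi_t[1-(1-Q(z_0))^t]$. Under the requirements in the last part of the proposition, $G_0$ is strictly increasing in $x_{i,0}$ and this term is positive.

Assume i). By Claim 4, $G_n$ has increasing differences in rows $i$ and $j$. We have
$$X_nY_n-X_n'Y_n'=(X_n-X_n')\,Y_n+X_n'\,(Y_n-Y_n').$$
Each summand on the right is the product of a centered nondecreasing function of row $i$ and a centered nondecreasing function of row $j$. By Claim 2, each has nonnegative expectation when multiplied by $G_n$. The right side of (3) is therefore nonpositive, which proves ii). Clearly ii) implies iii).

Suppose that i) fails, so that $\Delta=W_{00}+W_{11}-W_{10}-W_{01}>0$ on some rectangle. Let $x_{i,0}$ be uniform on $\{u,u'\}$, let $x_{j,0}$ be uniform on $\{v,v'\}$, and let the other initial beliefs equal the fixed coordinates of the rectangle. Let every observation equal its mean, take $b=1$, and let $A$ be uniform on $\{1,\dots,T\}$. Then $X_M=X_0\mathbf 1\{M=0\}$ and $Y_M=Y_0\mathbf 1\{M=0\}$. As $T\to\infty$,
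$$T\,P(M=0\mid\text{table})=\sum_{t=1}^T(1-Q(z_0))^t\longrightarrow W(z_0)-1.$$
Hence $\beta_i$ and $\beta_j$ are $O(1/T)$, and
$$T\operatorname{Cov}(\hat X_i,\hat X_j)\longrightarrow E[X_0Y_0W(z_0)]=\frac{(u'-u)(v'-v)}{16}\,\Delta>0.$$
So iii) fails for large $T$. ■

The inequality $\beta_i\ge0$ is the familiar hot stove effect (compare Shin et al., 2019, and Denrell, 2024). What (4) adds is that the negative covariance is at least as large in magnitude as the product of the two biases.

### Decision Makers Who Take Averages

The counterexample just used involves a decision maker who discards her initial belief at once. For smooth sampling rules, nothing so special is required.

**Proposition 2** *Suppose that each initial belief $x_{l,0}$ is a draw from $f_l$, that beliefs are sample averages, and that $A$ is uniform on $\{1,\dots,T\}$. Suppose that the observations lie in a compact box $B\subset D$ on which $W$ is twice continuously differentiable and $\partial_i\partial_jW>0$. If $f_i$ and $f_j$ are nondegenerate, then $T\operatorname{Cov}(\hat X_i,\hat X_j)$ converges to a finite positive limit as $T\to\infty$.*

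**Proof.** Here $X_n'=\rho_nX_n$ and $Y_n'=\rho_nY_n$ with $\rho_n=(n+1)/(n+2)$. Also $TH(t)=T+1-\min(t,T+1)$. Put $C_{n,T}=\min(C_n,T+1)$, which is constant for $n\ge T$. Identities (2) and (3) become
$$T\beta_i=-\sum_{n<T}(1-\rho_n)E[X_nC_{n,T}],\qquad T\,E[X_MY_M]=\sum_{n\ge0}(1-\rho_n^2)E[X_nY_nC_{n,T}].$$

Since $W$ is Lipschitz on $B$, the standard deviation of $W(z_k)$ is $O((k+1)^{-1/2})$. Since $W$ is also bounded on $B$,
$$\operatorname{Var}C_{n,T}\le\operatorname{Var}C_n=\sum_{k\le n}E\big[W(z_k)^2-W(z_k)\big]+\operatorname{Var}\sum_{k\le n}W(z_k)=O(n+1).$$
The variables $X_n$ and $X_nY_n$ are centered, with standard deviations $O((n+1)^{-1/2})$ and $O((n+1)^{-1})$. By the Cauchy–Schwarz inequality, the terms of the two sums are $O((n+1)^{-1})$ and $O((n+1)^{-3/2})$ respectively, uniformly in $T$.

It follows that $T\beta_i\beta_j=O((\ln T)^2/T)$. Dominated convergence then gives
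$$T\operatorname{Cov}(\hat X_i,\hat X_j)\longrightarrow\sum_{n\ge0}(1-\rho_n^2)\sum_{k\le n}E[X_nY_nW(z_k)]<\infty.$$
Every term is nonnegative by Claim 2. To see that the first is positive, take independent copies of $x_{i,0}$ and $x_{j,0}$. The originals and the copies span a random rectangle, and $4E[X_0Y_0W(z_0)]$ is the expectation of its area times $W_{00}+W_{11}-W_{10}-W_{01}$. The area is positive with positive probability, and the second factor is then positive too. ■

For example, let $Q(x,y)=q_1(x)q_2(y)$ with smooth factors that have positive derivatives. With a constant learning rate, the long-run beliefs are independent (see (6) below). Yet $\partial_1\partial_2W>0$, so under the assumptions of Proposition 2 sample averages are positively correlated at every large horizon.

### Alternatives of Equal Age

Declining ages are precisely the age distributions for which (4) holds in general.

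**Proposition 3** *Let $N=2$ and suppose that $\pi_{t+1}>\pi_t$ for some $t\ge1$. Then there are a submodular $W$, distributions and weights for which $\operatorname{Cov}(\hat X_1,\hat X_2)>-\beta_1\beta_2$. If all alternatives have the same age, and that age is at least two, the covariance can be made positive.*

**Proof.** On $[-1,1]^2$, take $W(x,y)=1+\varepsilon\max(-x,0)+\varepsilon\max(-y,0)$. Let the observations be $\pm1$ with equal probabilities. Let the initial beliefs have this distribution too if $t=1$, and be zero otherwise. Put all the weight on $x_{l,0}$ when $n<t-1$, on $x_{l,t-1}$ when $n=t-1$, and on $x_{l,t}$ when $n\ge t$.

Only the terms with $n=t-1$ remain in (2) and (3). We have $G_{t-1}=\varphi(W(z_{t-1}))$, where $\varphi(w)=\Phi_{t-1}(1,\dots,1,w)$. By Claim 3, $\varphi'(1)=-\pi_t$ and $\varphi''(1)=2(\pi_t-\pi_{t+1})$. Therefore
$$\operatorname{Cov}(\hat X_1,\hat X_2)+\beta_1\beta_2=-\frac{\varphi(1)-2\varphi(1+\varepsilon)+\varphi(1+2\varepsilon)}4=\frac{\pi_{t+1}-\pi_t}{2}\,\varepsilon^2+O(\varepsilon^3),$$
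$$\beta_1=\beta_2=\frac{\varphi(1)-\varphi(1+2\varepsilon)}4=\frac{\pi_t}{2}\,\varepsilon+O(\varepsilon^2).$$
The first assertion follows for small $\varepsilon$. If $\pi_{t+1}=1$, the covariance is $\varepsilon^2/2+O(\varepsilon^3)$. ■

### Conjunctive Evaluation Functions

Suppose that the worst attribute decides, so that $Q(x)=\min_lq_l(x_l)$ with each $q_l$ nondecreasing. Then $W$ is a maximum of nonincreasing functions of single coordinates. On any rectangle, $W_{00}$ equals one of $W_{10},W_{01}$, and $W_{11}$ is at most the other. Thus $W$ is submodular, which settles the restaurant example.

Denrell and Le Mens (2008) describe intermediate cases by a logistic function of a power mean. On $D=(0,a)^N$, with $s>0$ and $c\in\mathbb R$, let
$$Q(x)=\frac1{1+e^{-s(u_p(x)-c)}},\qquad u_p(x)=\Big(\frac1N\sum_{l}x_l^p\Big)^{1/p},\tag{5}$$
where $u_0$ is the geometric mean. For two attributes, they show that the long-run correlation is negative when $p$ is low enough. At finite horizons there is an exact threshold, and it does not depend on $N$.

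**Proposition 4** *For every $N\ge2$, rule (5) is negative at all horizons if and only if $p\le1-sa$.*

**Proof.** Put $r=su_p$, which ranges over $(0,sa)$. Its first derivatives are positive, and $\partial_i\partial_jr=(1-p)\,\partial_ir\,\partial_jr/r$ for $i\ne j$. From $W=1+e^{sc-r}$ we get
$$\partial_i\partial_jW=e^{sc-r}\,\partial_ir\,\partial_jr\,\Big(1-\frac{1-p}{r}\Big).$$
This is nonpositive everywhere exactly when $sa\le1-p$. Now apply Proposition 1. ■

### Why Does the Expected Wait Decide the Sign?

Identity (3) separates two forces. The first is the term $-\beta_i\beta_j$, which is never positive. The second is $E[X_MY_M]$, which compares how long errors of equal sign and errors of opposite sign survive.

A belief survives for $W$ periods on average. Submodularity says that a high–high pair and a low–low pair together survive no longer than the two mixed pairs. Mixed beliefs are therefore overrepresented. A finite horizon complicates this argument, because a long wait also postpones every later correction. Declining ages make $H$ convex, and convexity ensures that these postponements preserve the inequality.

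The first force can prevail at short horizons even for compensatory rules. In (5), take $N=2$, $p=1$, $a=1$ and $c=1/2$, with uniform initial beliefs and a constant learning rate. After one period, $G_0=Q(z_0)$. The reflection $(X_0,Y_0)\mapsto(-X_0,-Y_0)$ turns $Q$ into $1-Q$, so $E[X_0Y_0G_0]=0$. By (3), the covariance is $-\beta_1\beta_2<0$, although Denrell and Le Mens show that it is positive in the long run.

## Discussion

For a smooth rule,
$$\partial_i\partial_j\ln Q=\frac{\partial_iW\,\partial_jW}{W^2}-\frac{\partial_i\partial_jW}{W}.$$
Our condition is therefore stronger than the inequality $\partial_i\partial_j\ln Q\ge0$ behind the two-attribute, long-run result. Proposition 1 shows that no weaker condition can cover all horizons and all the averaging rules in the model. The condition also has a direct behavioral meaning, since it concerns the average time between visits.

Two limits should be kept in mind. First, we characterize guarantees. A rule that fails the condition may still produce a negative correlation for particular distributions. Second, Proposition 1 does not cover a single cohort of age two or more, and Proposition 3 shows that it cannot do so in this generality. We do not know whether such a cohort is covered when the learning rate is constant and the initial beliefs follow the laws $g_l$ defined below.

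## Negative Illusory Correlation in the Long Run When $N>2$

We now take a constant learning rate $b\in(0,1)$. Let $g_l$ be the law of $\sum_{k\ge1}b(1-b)^{k-1}x_{l,k}$, the limiting belief under uninterrupted sampling. Denrell and Le Mens (2007, 2008) show that the stationary law of the beliefs is
$$h(dx)\propto W(x)\,g_1(dx_1)\cdots g_N(dx_N),\tag{6}$$
whenever this measure is finite. We call $Q$ *negative in the long run* if all pairwise covariances under $h$ are nonpositive, for every $b\in(0,1)$ and all $f_l$ with compact support in $I_l$. This is an analogue of the Rayleigh property of measures on binary vectors (Wagner, 2008).

We first record two consequences of this property. Let $\alpha_1,\dots,\alpha_N$ be any positive continuous functions, and put
$$V(x)=\frac{W(x)}{\alpha_1(x_1)\cdots\alpha_N(x_N)}.\tag{7}$$
For finitely supported $f_l$, the law $g_l$ converges weakly to $f_l$ as $b\to1$, within a fixed compact subinterval of $I_l$. So if $Q$ is negative in the long run, covariances are nonpositive under every finitely supported product law reweighted by $W$. Absorbing the factors $1/\alpha_l$ into the product law, we see that the same holds with $V$ in place of $W$.

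Now let coordinates $i$ and $j$ be uniform on the corners of a rectangle, with the other coordinates fixed. The covariance in a $2\times2$ table has the sign of its determinant. Hence, for every $N\ge2$,
$$V_{00}V_{11}\le V_{10}V_{01}.\tag{8}$$
When $N\ge3$, we may also let a third coordinate $k$ move from its fixed value to a value $\xi$, with odds $\theta\ge0$. Writing $V^\xi$ for the values at $x_k=\xi$, we obtain
$$(V_{00}+\theta V^\xi_{00})(V_{11}+\theta V^\xi_{11})\le(V_{10}+\theta V^\xi_{10})(V_{01}+\theta V^\xi_{01}).\tag{9}$$

Say that $V$ *levels off* if, for every $k$ and all $x,y\in D$,
$$\frac{V(x\text{ with }x_k=\xi)}{V(y\text{ with }y_k=\xi)}\longrightarrow1\qquad\text{as }\xi\downarrow\inf I_k.$$
We say that $Q$ has a *veto* if $W$ itself levels off: as one attribute becomes very poor, the others cease to matter.

**Proposition 5** *Let $V$ be of the form (7).*

*i) For any $N\ge2$, if $V$ is nonincreasing and submodular, then $h$ is negatively associated (Definition 2) whenever it is defined. In particular, $Q$ is negative in the long run.*

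*ii) Conversely, if $N\ge3$, $V$ levels off and $Q$ is negative in the long run, then $V$ is nonincreasing and submodular.*

*Consequently, for $N\ge3$, a rule with a veto is negative in the long run if and only if $1/Q$ is submodular, that is, if and only if it is negative at all horizons.*

**Proof.** i) Suppose first that the $g_l$ have compact support. Let $\tilde E$ denote expectation under the product of the laws proportional to $\alpha_lg_l$. Then $h$ is this product law reweighted by $V$. Let $F$ and $K$ be bounded nondecreasing functions of disjoint sets of coordinates, centered under $\tilde E$. We have
$$(\tilde EV)^2\operatorname{Cov}_h(F,K)=\tilde E[V]\,\tilde E[VFK]-\tilde E[VF]\,\tilde E[VK].$$
Claim 2, applied to $-V$, gives $\tilde E[VFK]\le0$. Claim 1 gives $\tilde E[VF]\le0$ and $\tilde E[VK]\le0$. The covariance is therefore nonpositive. This argument applies to any compactly supported product law. The general case follows by conditioning on compact boxes that increase to $D$.

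ii) By (8), $V_{11}/V_{01}\le V_{10}/V_{00}$. As $v\downarrow\inf I_j$, the right side tends to one. Thus $V_{11}\le V_{01}$ whenever $v'>\inf I_j$. By continuity, $V$ is nonincreasing in coordinate $i$ on all of $D$.

Next fix $\kappa>0$, put $\theta=\kappa/V^\xi_{00}$ in (9), and let $\xi\downarrow\inf I_k$. This yields
$$(V_{00}+\kappa)(V_{11}+\kappa)\le(V_{10}+\kappa)(V_{01}+\kappa).$$
Cancel $\kappa^2$, divide by $\kappa$ and let $\kappa\to\infty$. The result is $V_{00}+V_{11}\le V_{10}+V_{01}$.

For the last statement, take $V=W$ and use Proposition 1. ■

Part i) supplies a simple condition of the kind that Denrell and Le Mens were missing. Laws proportional to a submodular set function have been studied for other purposes by Iyer and Bilmes (2015).

The factors $\alpha_l$ allow us to treat rules without a veto as well. Suppose that the decision maker adds up penalties for the shortcomings of an alternative.

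**Proposition 6** *Let $N\ge3$ and $W(x)=\psi\big(\sum_l d_l(x_l)\big)$. Here each $d_l$ is a continuous, strictly decreasing map of $I_l$ onto $(0,\infty)$, and $\psi\ge1$ is continuous and nondecreasing. Then $Q$ is negative in the long run if and only if $e^{-\lambda y}\psi(y)$ is concave on $(0,\infty)$ for some $\lambda\ge0$.*

**Proof.** Given $\lambda$, put $\chi(y)=e^{-\lambda y}\psi(y)$ and $\alpha_l=e^{\lambda d_l}$, so that $V=\chi(\sum_ld_l)$. A positive concave function on $(0,\infty)$ is nondecreasing. So if $\chi$ is concave, then $V$ is nonincreasing and submodular, and Proposition 5 i) applies.

Conversely, suppose that $Q$ is negative in the long run. Inequality (8) for $W$ gives $\psi(y)\psi(y+2\delta)\le\psi(y+\delta)^2$ for all $y,\delta>0$. Hence $\ln\psi$ is concave, and its slope decreases to some $\lambda\ge0$. For this $\lambda$ we have $\chi(y+\delta)/\chi(y)\to1$ as $y\to\infty$, so $V$ levels off. By Proposition 5 ii), $V$ is submodular. This gives $\chi(y)+\chi(y+2\delta)\le2\chi(y+\delta)$, so $\chi$ is concave. ■

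With two attributes, concavity of $\ln\psi$ is enough, by Claim 5. Thus $\psi(y)=(1+y)^2$ guarantees a nonpositive long-run correlation for two attributes but not for three. The same gap appears for power means.

**Proposition 7** *Consider rule (5) and put $\bar q=1/(1+e^{-s(a-c)})$.*

*i) For $N=2$, it is negative in the long run if and only if $p\le1-sa\bar q$.*

*ii) Let $N\ge3$, and suppose that $p\le0$ or $sa\bar q\ge1$. Then it is negative in the long run if and only if $p\le1-sa$.*

**Proof.** With $r=su_p$ as before,
$$\partial_i\partial_j\ln Q=(1-Q)\,\frac{\partial_ir\,\partial_jr}{r}\,(1-p-rQ).$$
The supremum of $rQ$ over $D$ is $sa\bar q$. So, for any $N$, inequality (8) holds for $W$ on all rectangles exactly when $p\le1-sa\bar q$. Together with Claim 5, this proves i).

If $p\le0$, then $u_p\to0$ as any one coordinate tends to zero, so $W\to1+e^{sc}$. The rule has a veto, and ii) follows from Propositions 4 and 5. If $p>0$ and $sa\bar q\ge1$, then $p>1-sa\bar q>1-sa$. In that case (8) fails, and both sides of the equivalence in ii) are false. ■

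For example, with $s=10$ and $a=c=1$, the threshold is $p=-4$ for two attributes and $p=-9$ for every larger number. When $-9<p<-4$, all cross derivatives of $\ln Q$ are positive, and yet two of three beliefs can be positively correlated in the long run.

For rules outside Propositions 5 ii), 6 and 7, submodularity of $1/Q$ remains sufficient in the long run. We do not have a simple condition that is also necessary for all such rules.

## Appendix: On Correlations and Waiting Times

### Correlation Inequalities

**Definition 1** A function $G(u,v)$ of two vectors has *increasing differences* if $G(u,v')-G(u,v)$ is nondecreasing in $u$ whenever $v\le v'$ coordinatewise. Any further arguments of $G$ are held fixed.

If $V$ is submodular, then $-V$ has increasing differences in any two disjoint sets of coordinates. To see this, change the coordinates one at a time and add the resulting inequalities.

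**Definition 2** (Joag-Dev & Proschan, 1983) A law is *negatively associated* if any two bounded nondecreasing functions of disjoint sets of coordinates have nonpositive covariance.

**Claim 1** (Harris, 1960) Let $F$ and $K$ be nondecreasing functions of finitely many independent real random variables. If $F$ is integrable and $K$ is bounded, then $E[FK]\ge E[F]E[K]$.

**Claim 2** Let $U_1,U_2,U_3$ be disjoint blocks of a finite family of independent real random variables. Let $F(U_1)$ and $K(U_2)$ be nondecreasing and integrable, with mean zero. If $G(U_1,U_2,U_3)$ is bounded and has increasing differences in its first two arguments, then $E[FKG]\ge0$.

**Proof.** Condition on $U_3$ and put $L(v)=E[F(U_1)G(U_1,v)]$. For $v\le v'$, Claim 1 applied to $F$ and $G(\cdot,v')-G(\cdot,v)$ gives $L(v')\ge L(v)$. So $L$ is bounded and nondecreasing, and Claim 1 gives $E[K(U_2)L(U_2)]\ge0$. ■

### Sums of Geometric Waiting Times

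The next two claims use ideas from the theory of stochastic convexity (Shaked & Shanthikumar, 1988; Meester & Shanthikumar, 1993) and a composition argument of the kind found in Topkis (1978). We prove the versions that we need.

**Claim 3** Let $C$ be a sum of independent geometric variables with means $w_0,\dots,w_n\ge1$. Let $\tau'$ and $\tau''$ be further independent geometric variables with means $w_k$ and $w_l$, and put $R=C+\tau'+\tau''-2$. Then
$$\partial_k\Phi_n=-E[\pi_{C+\tau'-1}],\qquad\partial_k\partial_l\Phi_n=(1+\mathbf 1\{k=l\})\,E[\pi_R-\pi_{R+1}].$$
In particular, $\Phi_n$ is nonincreasing. If ages are declining, all its second derivatives are nonnegative.

**Proof.** A geometric variable with mean $w$ has generating function $\gamma_w(\zeta)=\zeta/(w-(w-1)\zeta)$, and $\partial_w\gamma_w=(1-\zeta^{-1})\gamma_w^2$. The generating function $\Gamma=\prod_k\gamma_{w_k}$ of $C$ therefore satisfies
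$$\partial_k\Gamma=(1-\zeta^{-1})\gamma_{w_k}\Gamma,\qquad\partial_k\partial_l\Gamma=(1+\mathbf 1\{k=l\})(1-\zeta^{-1})^2\gamma_{w_k}\gamma_{w_l}\Gamma.$$
These functions are jointly analytic in the means and in $\zeta$ near zero, so the identities hold coefficient by coefficient. Multiply the coefficient of $\zeta^t$ by $H(t)$ and sum over $t\ge1$. The sums are finite, and they give
$$\partial_k\Phi_n=E[H(C+\tau')-H(C+\tau'-1)],$$
$$\partial_k\partial_l\Phi_n=(1+\mathbf 1\{k=l\})\,E[H(R+2)-2H(R+1)+H(R)].$$
All arguments of $H$ here are at least one. Since $H(t)-H(t+1)=\pi_t$, the formulas follow. ■

**Claim 4** The function $G_n$ in (1) is nondecreasing in every entry of the table. If ages are declining and $W$ is submodular, it has increasing differences in any two distinct rows.

**Proof.** Raising an entry cannot lower any belief, so it cannot raise any $W(z_k)$. The first statement thus follows from Claim 3.

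For the second, choose a lower and a higher version of row $i$, and the same for row $j$. Let $w^{00},w^{10},w^{01},w^{11}$ be the four resulting vectors $(W(z_0),\dots,W(z_n))$. Put $\delta=w^{00}-w^{10}$ and $\delta'=w^{01}-w^{11}$. Monotonicity and submodularity of $W$ give $w^{11}\le w^{10}$ and $0\le\delta\le\delta'$, coordinatewise. Hence
$$\Phi_n(w^{11})-\Phi_n(w^{11}+\delta')\ \ge\ \Phi_n(w^{11})-\Phi_n(w^{11}+\delta)\ \ge\ \Phi_n(w^{10})-\Phi_n(w^{10}+\delta).$$
The first inequality holds because $\Phi_n$ is nonincreasing. The second holds because nonnegative second derivatives make $\Phi_n(w+\delta)-\Phi_n(w)$ nondecreasing in $w$. The outer terms are $\Phi_n(w^{11})-\Phi_n(w^{01})$ and $\Phi_n(w^{10})-\Phi_n(w^{00})$, as required. ■

### Two Attributes in the Long Run

The last claim is the weak form of the two-attribute result of Denrell and Le Mens (2007, 2008), which rests on Karlin and Rinott (1980).

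**Claim 5** If $N=2$ and $W_{00}W_{11}\le W_{10}W_{01}$ on every rectangle, then $Q$ is negative in the long run.

**Proof.** Let $x,x'$ have law $g_1$ and $y,y'$ have law $g_2$, all independent. The covariance under $h$ equals
$$\frac{E\big[(x-x')(y-y')\big(W(x,y)W(x',y')-W(x,y')W(x',y)\big)\big]}{4\,(E\,W(x,y))^2},$$
and the integrand in the numerator is nonpositive. ■
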